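# The Price of Optional Stopping in Distributed (Non)-Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Ville's inequality, the probability that a Bayesian posterior density at the true parameter ever falls to $\alpha$ times its prior value is at most $\alpha$. We ask whether an agent who follows the distributed Bayes rule has the same protection. The inequality fails as stated. We show that, for agents with a common model on an undirected network, it holds with $2e\alpha$ in place of $\alpha$, whatever the model, prior, network size, spectral gap and communication frequency. More precisely, the prior-to-posterior ratio has mean at most $2e$ at every stopping time, and at most $e$ on lazy networks. Both mean bounds are optimal over homogeneous networks. For $m$ independent agents whose informativeness differs by a factor of at most $\kappa$, the worst-case constant has order $\min(\kappa,m)$ on every connected network. For arbitrary private models, its average over the agents is at most $2e(1+\log m)$. Directed links can raise it to $m$, and random gossip to order $\sqrt m$ or more. We derive confidence sequences and sequential tests that need no global knowledge of the network.

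## 1 Introduction

Sensors, servers and people in a social network receive data as a stream. They seldom fix a sample size in advance, and they act when their beliefs look decisive. A standard model of such beliefs is the distributed Bayes rule: each agent multiplies a weighted geometric mean of its neighbors' beliefs by the likelihood of its newest observation (Nedić et al., 2017; Lalitha et al., 2018). Wu and Uribe (2025) study the resulting *distributed Bayes posterior* from the frequentist side. Their consistency, Bernstein–von Mises and contraction results describe it at deterministic times.

In statistics, the ordinary posterior $p_t$ also has a guarantee at data-dependent times. If $\pi$ is the prior density and $\theta_0$ the truth, then $\pi(\theta_0)/p_t(\theta_0)$ is a martingale. Ville's (1939) inequality gives

$$\mathbb P_0\big(\exists t:\ p_t(\theta_0)\le\alpha\,\pi(\theta_0)\big)\le\alpha .\tag{1.1}$$

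This needs no smoothness, testing or prior mass condition. It underlies Wald's sequential test, Kerridge's (1963) bound on misleading Bayesian inferences, and confidence sequences (Robbins, 1970; Waudby-Smith and Ramdas, 2020). Ramdas et al. (2023) survey the subject.

In signal processing, sequential tests have been built from the same recursion as the distributed Bayes rule. Sahu and Kar (2016) derive thresholds for a Gaussian mean shift, using a variance bound that involves the network size and the second eigenvalue of the weight matrix. Li and Wang (2016) treat general pairs of simple hypotheses under regularity conditions. They recover the centralized error exponent on a fixed network as the thresholds diverge. The concentration bounds of Nedić et al. (2017) assume bounded likelihood ratios and contain a transient governed by the mixing time. Tsiligkaridis (2026) gives anytime-valid certificates for adaptive sensing over a finite hypothesis set.

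*To our knowledge, it has not been asked whether (1.1) holds for an individual agent with a constant that is free of both the model and the network.* The martingale proof is unavailable, because communication can undo an agent's past evidence or import a neighbor's bad luck. Comparison with the network average, the usual technique in this literature, brings in the mixing time. *We prove that such a constant exists for homogeneous agents, and we determine how it grows when the agents are unequally informed.*

Our proofs use no mixing estimate. They rest on Rota's (1962) representation of the powers of a symmetric Markov operator by reverse martingales, which we apply separately to each round of data. Norris et al. (2017) used the associated maximal inequality, and the same split into even and odd powers, to bound transition probabilities of reversible chains. The step that removes the stopping time is a form of multiplicative duality in optimal stopping (Jamshidian, 2007).

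**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbb P_0,\ \mathbb E$ | true law of the data, expectation |
| $q_\theta^j$ | model density of agent $j\in[m]$ |
| $\Pi,\pi$ and $P_t^j,p_t^j$ | prior and distributed Bayes posterior (measure, density) |
| $A,\ A_t$ | weight matrices |
| $\mathbf e_j,\ \lVert\cdot\rVert$ | $j$th coordinate vector, Euclidean norm |
| $C$ | an absolute constant that may change between lines |

Sections 2 and 3 give definitions and assumptions. Section 4 treats a common model (Theorems 2 and 3) and shows that the constants are optimal (Proposition 5). Section 5 treats private models (Theorems 6 and 7), and Section 6 time-varying graphs (Theorem 8 and Proposition 9). Section 7 gives examples and Section 8 lists open questions. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Distributed Bayes Posterior

There are $m\ge2$ agents, and agent $i$ observes $X_t^i$ at time $t=1,2,\dots$. The vectors $X_t=(X_t^1,\dots,X_t^m)$ are i.i.d. over time. Their coordinates may be dependent. Agent $i$ has a model $\{q_\theta^i:\theta\in\Theta\}$ of strictly positive, jointly measurable densities, where $\Theta$ is any measurable space. The models are correctly specified, so $X_t^i$ has density $q^i_{\theta_0}$.

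Starting from a common prior $\Pi$, the agents update by

$$p_{t+1}^j(\theta)\ \propto\ q_\theta^j(X_{t+1}^j)\prod_{i=1}^m p_t^i(\theta)^{[A_t]_{ji}},$$

where each $A_t$ is doubly stochastic. Put $\xi_t^i(\theta)=\log\{q_\theta^i(X_t^i)/q_{\theta_0}^i(X_t^i)\}$ and define vectors in $\mathbb R^m$ by

$$Y_1=\xi_1,\qquad Y_{t+1}=A_tY_t+\xi_{t+1}.\tag{2.1}$$

Then

$$P_t^j(d\theta)=\frac{e^{Y_t^j(\theta)}\,\Pi(d\theta)}{M_t^j},\qquad M_t^j=\int_\Theta e^{Y_t^j(\theta)}\,\Pi(d\theta).$$

Since $Y_t^j(\theta_0)=0$, we have $M_t^j=\pi(\theta_0)/p_t^j(\theta_0)$ whenever $\Pi$ has a density that is positive at $\theta_0$.

### 2.2 The Price of Optional Stopping

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and the whole sequence $(A_s)$, which is independent of the data. The *price of optional stopping* for agent $j$ is

$$\mathcal C_j=\sup_\tau\ \mathbb E M_\tau^j ,$$

where $\tau\ge1$ ranges over bounded $(\mathcal F_t)$-stopping times. Thus $\mathcal C_j$ is the smallest constant for which $M^j/\mathcal C_j$ is an e-process. An isolated Bayesian has price $1$. Stopping at the first crossing gives

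$$\mathbb P_0\big(\exists t:\ M_t^j\ge1/\alpha\big)\le\mathcal C_j\,\alpha.\tag{2.2}$$

By convexity, $\mathbb E[M_{t+1}^j\mid\mathcal F_t]\le\sum_i[A_t]_{ji}M_t^i$. Hence $\mathbb EM_t^j\le1$ at fixed times, and $\sum_jM_t^j$ is a supermartingale. This gives the elementary bound

$$\mathcal C_j\le m.\tag{2.3}$$

## 3 Assumptions

The graph is static until Section 6. The first assumption is that of Wu and Uribe (2025).

**Assumption 1 (Graph).** $A_t=A$ for all $t$, and

- (a) $A$ is symmetric and stochastic;
- (b) $A$ has positive diagonal entries and its graph is connected.

Only (a) is needed for our explicit upper bounds. The next assumption says that the agents are statistically alike.

**Assumption 2 (Homogeneity).**

- (a) All agents have the same model $\{q_\theta\}$.
- (b) $A$ lies in the convex hull of a group $\mathcal G$ of permutation matrices that preserve the law of $X_1$.

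We call the network *lazy* if $2A-I$ also lies in the convex hull of $\mathcal G$.

Suppose that the observations are i.i.d. across agents, as in Wu and Uribe (2025), or merely exchangeable. By Birkhoff's theorem, (b) then holds for **every** symmetric stochastic $A$, and laziness means $A_{ii}\ge1/2$ for all $i$. The assumption also covers a stationary random field on a torus with translation-invariant weights.

**Assumption 3 (Independence).** $X_1^1,\dots,X_1^m$ are independent.

## 4 Optional Stopping under a Common Model

We begin with a supporting lemma, a vector form of Rota's theorem.

**Lemma 1.** *Let $A$ be symmetric and lie in the convex hull of a group $\mathcal G$ of permutation matrices. Let $\xi$ be a bounded random vector in $\mathbb R^m$ with $\mathcal G$-invariant law. Put $B=A^2$; in the lazy case one may also take $B=A$. On an enlarged probability space there is a reverse martingale $R_0=\xi,R_1,R_2,\dots$ with*

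$$\mathbb E[R_n\mid\xi]=B^n\xi\qquad(n\ge0).$$

The lemma yields a general inequality for the recursion (2.1), in which the inputs need not be log-likelihood ratios.

**Theorem 2 (Wald's identity on a network).** *Let Assumptions 1(a) and 2(b) hold. Let $\xi_t=\varphi(X_t)\in\mathbb R^m$ have a $\mathcal G$-invariant law, and define $Y_t$ by (2.1). Let $v\in\mathbb R^m$ satisfy $\Lambda(v):=\log\mathbb Ee^{\langle v,\xi_1\rangle}<\infty$. Then, for every bounded stopping time $\tau$,*

$$\mathbb E\exp\{\langle v,Y_\tau\rangle-\tau\Lambda(v)\}\le2e .$$

*On a lazy network the bound is $e$.*

Without communication the left side equals $1$. Any time-uniform bound obtained by mixing these exponential martingales, or by a union bound over them, therefore holds on the network with its error probability multiplied by $2e$.

The proof fixes a horizon and adds to the exponent the observations that have not yet arrived. This leaves the stopped expectation unchanged. Afterwards, the passage of time only averages a fixed data set. By Lemma 1 the exponent is then the conditional expectation of a martingale that runs *backward* in time. Doob's inequality contributes the factor $e$, and separating even from odd powers of $A$ contributes the factor $2$.

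The main result follows by taking $v=\mathbf e_j$, for which $\Lambda(v)=0$, and integrating over $\theta$.

**Theorem 3 (Distributed Ville inequality).** *Let Assumptions 1(a) and 2 hold. For every prior and every agent $j$, we have $\mathcal C_j\le2e$. In particular, if $\pi(\theta_0)>0$,*

$$\mathbb P_0\big(\exists t:\ p_t^j(\theta_0)\le\alpha\,\pi(\theta_0)\big)\le2e\alpha .$$

*On a lazy network, $2e$ can be replaced by $e$.*

For independent agents, Jensen's inequality gives $\Lambda(v)\le0$ for all $v\in[0,1]^m$. Theorem 2 then gives more.

**Corollary 4.** *Let Assumptions 1(a), 2(a) and 3 hold, and let $v\in[0,1]^m$. The conclusions of Theorem 3 hold for the pooled belief proportional to $\pi\prod_i(p_t^i/\pi)^{v_i}$.*

An agent may thus multiply the evidence held by its neighbors as though it were independent, even though they have been exchanging beliefs since the start.

**Proposition 5 (Sharpness).** *Consider networks that satisfy Assumption 1.*

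- *(a) The constants $2e$ and $e$ in Theorem 2 are optimal, already for i.i.d. Bernoulli inputs.*
- *(b) The supremum of $\mathcal C_j$ under Assumption 2 is exactly $2e$. Over lazy networks it is exactly $e$.*
- *(c) For two independent agents with a common model, $\mathcal C_j$ can be arbitrarily close to $2$.*

The extremal networks are hypercubes whose coordinates mix on widely separated time scales. Part (b) uses observations that are dependent across agents.

## 5 Optional Stopping under Private Models

When the models differ, a well-informed agent can see its own past evidence diluted by its neighbors' ignorance. This gives it repeated chances to be misled. We measure informativeness by the squared Hellinger distance

$$h_i(\theta)=1-\int\sqrt{q^i_\theta\, q^i_{\theta_0}}\,.$$

The *heterogeneity seen by agent $j$* is

$$\kappa_j(\theta)=\frac{\max_ih_i(\theta)}{\underline h_j(\theta)},\qquad \underline h_j(\theta)=\inf_{n\ge1}\frac{\sum_ih_i(\theta)\,[A^n]_{ij}(1-[A^n]_{ij})}{\sum_i[A^n]_{ij}(1-[A^n]_{ij})},$$

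with the convention $0/0=1$. We have $1\le\kappa_j\le\max_ih_i/\min_ih_i$. Since $\underline h_j$ involves only local averages, $\kappa_j$ can stay bounded when many agents are uninformed.

**Theorem 6 (Heterogeneous agents).** *Let Assumptions 1 and 3 hold, and fix $j$.*

- *(a) For every prior, $\ \mathcal C_j\le C\int\min\{\kappa_j(\theta),m\}\,\Pi(d\theta)$.*
- *(b) Let $\kappa\ge1$. Over all priors and all models with $\max_ih_i\le\kappa\min_ih_i$ on $\Theta$,*

$$\tfrac12\min(\kappa,m)\ \le\ \frac{\kappa m}{\kappa+m-1}\ \le\ \sup\mathcal C_j\ \le\ C\min(\kappa,m).$$

Up to absolute constants, the worst-case price is the same on a path as on a complete graph. Letting $\kappa\to\infty$ shows that, for unrestricted private models, (2.3) is sharp for every agent of every such network.

The data are no longer invariant here, so the proof applies Lemma 1 to the weights instead. It shows that the weights can move substantially only by spreading out, and that spreading out reduces the expected evidence against the truth.

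The next theorem shows that few agents can have a large price at once. It needs neither homogeneity nor independence.

**Theorem 7 (Average price).** *Under Assumption 1(a), for all private models and priors,*

$$\frac1m\sum_{j=1}^m\mathcal C_j\le2e(1+\log m).$$

By (2.2), the expected fraction of agents for whom $M_t^j$ ever reaches $1/\alpha$ is at most $2e(1+\log m)\alpha$.

## 6 Extension to Time-Varying Graphs

Wu and Uribe (2025) consider a network that uses $A$ with probability $\lambda$ in each round and is otherwise silent. We allow a larger class of schedules.

**Assumption 4.** The sequence $(A_t)$ is independent of the data. Each $A_t$ is a finite convex combination of $I,A,A^2,\dots$.

This also covers periodic communication, several exchanges per observation, and decaying weights $(1-\gamma_t)I+\gamma_tA$.

**Theorem 8.** *Theorems 2, 3, 6(a) and 7 and Corollary 4 hold with the same constants when the condition $A_t=A$ is replaced by Assumption 4.*

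In particular, none of these guarantees depends on $\lambda$. It does matter that a single symmetric matrix generates the schedule.

**Proposition 9.** *Consider independent agents with a common Bernoulli model and two hypotheses.*

- *(a) (Directed cycle.) Let $A=(1-\epsilon)\Sigma+\epsilon I$, where $\Sigma$ is the cyclic shift, and let $\alpha\in(0,1)$. The supremum of $\mathbb P_0(\exists t:M_t^j\ge1/\alpha)$ over $\epsilon\in(0,1)$, models and priors is at least $1-(1-\alpha)^m$. Hence the supremum of $\mathcal C_j$ is $m$.*
- *(b) (Random gossip.) Let $j$ be the center of a star with $m\ge3$ vertices. In each round let $j$ and one uniformly chosen leaf average their log-beliefs. For a suitable model and the uniform prior,*

$$\mathbb P_0\Big(\exists t:\ M_t^j\ge\tfrac19\sqrt{m-1}\Big)\ge\tfrac19 .$$

For $m=2$ the matrix in (a) satisfies Assumption 1, so (1.1) itself fails in the setting of Theorem 3. In (b), every $A_t$ is symmetric and lazy. Replacing each $A_t$ by its mean lowers the price from at least $\sqrt{m-1}/81$ to at most $e$.

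## 7 Illustrative Examples

### 7.1 Gaussian Location Model

Let the observations be independent $N(\theta_0,1)$, with prior $N(0,1)$. Suppose an agent pools the beliefs of a fixed set of $d$ agents, such as its neighborhood, taking $v$ in Corollary 4 to be the indicator of that set. The pooled belief is normal, with some mean $\mu_t$ and variance $1/(1+dt)$. With probability at least $1-\alpha$, for all $t$ simultaneously, $\theta_0$ lies in

$$\Big\{\theta:\ (1+dt)(\theta-\mu_t)^2\le\theta^2+\log(1+dt)+2\log\frac{2e}\alpha\Big\}.$$

This has the form of Robbins's confidence sequence for $dt$ independent observations at level $\alpha/(2e)$.

If agent $i$ has known variance $\sigma_i^2$, then $h_i(\theta)=1-\exp\{-(\theta-\theta_0)^2/(8\sigma_i^2)\}$. Theorem 6 gives $\mathcal C_j\le C\max_i\sigma_i^2/\min_i\sigma_i^2$ for every prior.

### 7.2 Distributed Detection

Consider two simple hypotheses and independent agents with a common model. The statistic of Sahu and Kar (2016) is $(AY_t)_j$. Put $a_j=\max_iA_{ij}$ and take $v=A\mathbf e_j/a_j$ in Theorem 2. Then

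$$\mathbb P_0\big(\exists t:\ (AY_t)_j\ge b\big)\le2e\exp(-b/a_j).$$

The thresholds $a_j\log(2e/\alpha)$ and $-a_j\log(2e/\beta)$ therefore give error probabilities at most $\alpha$ and $\beta$, for any pair of mutually absolutely continuous laws. Each agent needs to know only its own weights. On a fixed network, the asymptotic exponent $mb$ of Li and Wang (2016) is generally larger than $b/a_j$. The bound above holds at every threshold and uniformly over networks.

Now let $\Theta$ be countable, with $K=\sum_\theta\sqrt{\pi(\theta)}<\infty$ and $\pi(\theta_0)>0$. Apply Theorem 2 with $v=\mathbf e_j/2$, so that $e^{\Lambda(v)}=1-h(\theta)$, and mix with weights $\sqrt{\pi(\theta)}/K$. Since $p_t^j(\theta)\le\pi(\theta)e^{Y_t^j(\theta)}/\pi(\theta_0)$, with probability at least $1-\alpha$,

$$p_t^j(\theta)\le\frac{(2eK/\alpha)^2}{\pi(\theta_0)}\,\{1-h(\theta)\}^{2t}\qquad\text{for all }t\text{ and }\theta .$$

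This bound has no network transient and does not require bounded likelihood ratios.

## 8 Discussion and Future Directions

On an undirected network with a data-independent schedule, the worst-case cost of monitoring a distributed Bayes posterior is governed by how unequally the agents are informed. The speed at which the network mixes plays no role.

Several questions remain. For a single agent's belief with i.i.d. observations, we have located the best universal constant only in $[2,2e]$. We have not computed the constant $C$ in Theorem 6, and we do not know whether the logarithm in Theorem 7 is necessary. For pairwise gossip, the worst-case price lies between orders $\sqrt m$ and $m$. Misspecified models are not covered by Theorems 3, 6 and 7.

## Appendix A. Review of Tools

For a finite real sequence $y$, let

$$V(y)=\sup_{t_0<\dots<t_n}\Big(\sum_k|y_{t_k}-y_{t_{k-1}}|^3\Big)^{1/3}.$$

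This is a seminorm, and $V(y)\ge\max y-\min y$. We use three classical inequalities.

**Doob.** If $S_0,\dots,S_d$ is a bounded reverse martingale, then

$$\mathbb E\max_ne^{S_n}\le e\,\mathbb Ee^{S_0}.\tag{A.1}$$

To see this, apply the $L^p$ maximal inequality to $e^{S_n/p}$ and let $p\to\infty$, so that $(p/(p-1))^p\to e$.

**Lépingle (1976).** For the same sequence, $\mathbb EV(S)^2\le C\,\mathbb E(S_0-S_d)^2$.

**Dudley** (Boucheron et al., 2013, Chapter 13). Let $\mathcal T\subset\mathbb R^n$ be finite, with Euclidean covering numbers $N(u)$, and let $\varepsilon$ be a vector of independent random signs. Then $\mathbb E\max_{y\in\mathcal T}\langle\varepsilon,y\rangle\le C\int_0^\infty\sqrt{\log N(u)}\,du$.

## Appendix B. Proofs

### B.1 Common Reductions

We prove all upper bounds under Assumption 4, which also proves Theorem 8. Fix a horizon $T$ that bounds the stopping times.

*Integer powers.* Condition on the schedule and write $A_t=\mathbb E[A^{k_t}]$, where the integers $k_t\ge0$ are independent of each other and of the data. Then $Y_t$ is the conditional mean, given the data, of the solution of (2.1) with matrices $A^{k_t}$. By Jensen's inequality it suffices to treat deterministic $k_t$. With $N_t=\sum_{s<t}k_s$,

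$$Y_t=\sum_{s\le t}A^{N_t-N_s}\xi_s .$$

*Parity.* For $r\in\{0,1\}$ and $v\in\mathbb R^m$, put

$$n_s=\lceil(N_s-r)/2\rceil,\qquad v_s=A^{2n_s+r-N_s}v\in\{v,Av\}.$$

The sequence $n_s$ is nondecreasing, and

$$\langle v,Y_t\rangle=\sum_{s\le t}\langle v_s,A^{2(n_t-n_s)}\xi_s\rangle\qquad\text{whenever }N_t\equiv r\pmod 2.\tag{B.1}$$

*Adding the future.* Let $Z_t$ be adapted, and let $\ell_s$ be a function of $X_s$ with $\mathbb Ee^{\ell_s}=1$. Conditioning on $\mathcal F_t$ on each event $\{\tau=t\}$ gives

$$\mathbb Ee^{Z_\tau}=\mathbb E\exp\Big\{Z_\tau+\sum_{\tau<s\le T}\ell_s\Big\}\le\mathbb E\max_{t\le T}\exp\Big\{Z_t+\sum_{t<s\le T}\ell_s\Big\}.\tag{B.2}$$

### B.2 Proofs of Results in Section 4

**Proof of Lemma 1.** Put $W=A$ if $B=A^2$, and $W=2A-I$ if $B=A$. Choose a random $\Sigma\in\mathcal G$, independent of $\xi$, with mean $W$. Since $W$ is symmetric, we may transpose $\Sigma$ with probability $1/2$ and assume that $\Sigma$ and $\Sigma^{-1}$ have the same law. By invariance, $\Sigma\xi$ is distributed as $\xi$ and is independent of $\Sigma$. Hence $(\xi,\Sigma\xi)$ is an exchangeable pair.

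If $B=A^2$, let $\eta=\Sigma\xi$, so that $\mathbb E[\xi\mid\eta]=A\eta$. If $B=A$, let $\eta=(\xi+\Sigma\xi)/2$, so that $\mathbb E[\xi\mid\eta]=\eta$. In both cases $\mathbb E[\eta\mid\xi]=A\xi$, and therefore

$$\mathbb E\big[\,\mathbb E[\xi\mid\eta]\,\big|\,\xi\big]=B\xi .$$

Let $\zeta_0=\xi,\zeta_1,\dots$ be the Markov chain whose consecutive pairs are distributed alternately as $(\xi,\eta)$ and $(\eta,\xi)$. Then $\mathbb E[\zeta_{2n}\mid\zeta_0]=B^n\zeta_0$. Define the reverse martingale

$$R_n=\mathbb E[\zeta_0\mid\zeta_n,\zeta_{n+1},\dots]=\mathbb E[\zeta_0\mid\zeta_n].$$

The path $(\zeta_0,\dots,\zeta_{2n})$ has the same law as its reversal, so $R_n=\mathbb E[\zeta_{2n}\mid\zeta_n]$. The Markov property gives $\mathbb E[R_n\mid\zeta_0]=\mathbb E[\zeta_{2n}\mid\zeta_0]=B^n\xi$. ∎

**Proof of Theorem 2.** We may assume that $\xi_t$ is bounded. Indeed, $\xi_t\mathbf 1\{\lVert\xi_t\rVert\le b\}$ has an invariant law, its $\Lambda(v)$ converges to the original value as $b\to\infty$, and Fatou's lemma applies.

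Let $B$ be as in Lemma 1. For any integers $n_1\le\dots\le n_T$ and any vectors $v_1,\dots,v_T$, put

$$Z_t=\sum_{s\le t}\big\{\langle v_s,B^{n_t-n_s}\xi_s\rangle-\Lambda(v_s)\big\}.$$

We claim that $\mathbb Ee^{Z_\tau}\le e$. Apply (B.2) with $\ell_s=\langle v_s,\xi_s\rangle-\Lambda(v_s)$ to get

$$\mathbb Ee^{Z_\tau}\le\mathbb E\max_{t\le T}e^{\tilde Z_t},\qquad\tilde Z_t=\sum_{s=1}^T\big\{\langle v_s,B^{(n_t-n_s)_+}\xi_s\rangle-\Lambda(v_s)\big\}.$$

Apply Lemma 1 independently to each $\xi_s$. This gives independent reverse martingales $(R_n^s)_{n\ge0}$. Define

$$S_t=\sum_{s=1}^T\big\{\langle v_s,R^s_{(n_t-n_s)_+}\rangle-\Lambda(v_s)\big\}.$$

Each index $(n_t-n_s)_+$ is nondecreasing in $t$, so $S_1,\dots,S_T$ is a reverse martingale. Moreover $S_1=\sum_s\ell_s$ and $\mathbb E[S_t\mid\xi_1,\dots,\xi_T]=\tilde Z_t$. By Jensen's inequality and (A.1),

$$\mathbb E\max_te^{\tilde Z_t}\le\mathbb E\max_te^{S_t}\le e\,\mathbb Ee^{S_1}=e .$$

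This proves the claim.

In the lazy case, take $B=A$, $n_s=N_s$ and $v_s=v$.

In general, take $B=A^2$, and let $Z^{(r)}$ be the process built from the $n_s,v_s$ of (B.1). The function $\Lambda$ is convex and $\mathcal G$-invariant, so $\Lambda(Av)\le\Lambda(v)$. Hence, for every $t$,

$$\exp\{\langle v,Y_t\rangle-t\Lambda(v)\}\le e^{Z_t^{(0)}}+e^{Z_t^{(1)}} .$$

The claim gives the bound $2e$. ∎

**Proof of Proposition 5.** For $f\in\mathbb R^m$, put

$$\rho(A,f)=\frac{\sum_u\sup_{n\ge0}\exp\{(A^nf)_u\}}{\sum_u\exp(f_u)} .$$

*Step 1: rare events attain $\rho$.* We consider two experiments with a small parameter $p$.

In the first, the coordinates of $\xi_t$ are i.i.d. Bernoulli$(p)$ and $v=f$. Put $\Lambda=\Lambda(f)$ and $Z_t=\langle f,Y_t\rangle-t\Lambda$. Call a round *quiet* if $\xi_t=0$, and *of type $u$* if $\xi_t=\mathbf e_u$.

In the second, the agents form the group $\{\pm1\}^d$ and $A$ is translation invariant. With probability $1-mp$ the round is quiet, and every agent sees a symbol $*$. For each group element $u$, with probability $p$ the round has type $u$, and agent $i$ sees the product $iu$. Let $q_{\theta_1}=q_{\theta_0}e^{f-\Lambda}$, where $f(*)=0$ and $\Lambda$ normalizes. Assumption 2 holds for the group of translations. Put $Z_t=Y_t^j(\theta_1)$, where $j$ is the identity element.

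In both experiments, a round is quiet with probability $1-mp+O(p^2)$ and has type $u$ with probability $p+O(p^2)$. Also $e^\Lambda=1+p\sum_u(e^{f_u}-1)+O(p^2)$. If the only non-quiet round up to time $t$ is round $t-n$ and it has type $u$, then $Z_t=(A^nf)_u-t\Lambda$.

Fix integers $n(u)\ge0$. If the first non-quiet round has type $u$, stop $n(u)$ rounds later. Keeping only the paths on which those later rounds are quiet, we obtain

$$\sup_\tau\mathbb Ee^{Z_\tau}\ge(1+O(p))\;p\sum_ue^{(A^{n(u)}f)_u}\sum_{t\ge0}\Big(1-p\sum_ue^{f_u}+O(p^2)\Big)^t .$$

Truncating the stopping time at $T\to\infty$ shows that bounded stopping times suffice. Now let $p\to0$ and optimize over $n(u)$. The right side approaches $\rho(A,f)$. In the second experiment, letting $\Pi(\{\theta_1\})\to1$ turns this into a lower bound on the supremum of $\mathcal C_j$.

*Step 2: a nearly extremal martingale.* We use a classical drawdown construction. Fix $k\ge1$ and put $\delta=1/(k+1)$. Run a simple random walk with steps $\pm\delta$, and stop it when it is $k\delta$ below its running maximum. By gambler's ruin, its maximum $F$ satisfies $\mathbb P(F\ge l\delta)=(1-\delta)^l$. Since $e^\delta(1-\delta)<1$, we have $\mathbb Ee^F<\infty$. The terminal value is $F-k\delta$.

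For $i\in\{\pm1\}^d$, let $f_l(i)$ be the stopped walk driven by the signs $i_1,\dots,i_l$, and put $f=f_d$. By dominated convergence,

$$\frac{\sum_i\max_{0\le l\le d}e^{f_l(i)}}{\sum_ie^{f(i)}}\longrightarrow e^{k/(k+1)}\qquad(d\to\infty).$$

By the martingale property, $f_l$ is the average of $f$ over coordinates $l+1,\dots,d$.

*Step 3: the networks.* Let $A$ be the transition matrix that flips each coordinate $l$ independently with probability $\epsilon^{2(d+1-l)}$. It satisfies Assumption 1 and is lazy for small $\epsilon$.

Let $n$ be $\lfloor\epsilon^{-2(d-l)-1}\rfloor$ or the next integer. As $\epsilon\to0$, the first $n$ steps randomize the coordinates after $l$ and leave the others unchanged. Thus $A^nf\to f_l$, and $\rho(A,f)$ can be made to exceed any number below $e$.

For $2e$, add a coordinate $i_0$ that flips with probability $1-\epsilon^{2d+2}$, and replace $f$ by $f-b\,\mathbf 1\{i_0=-1\}$. From either initial value of $i_0$, one of the two choices of $n$ ends at $i_0=1$ with probability tending to one. The lower bound on $\rho$ is therefore multiplied by $2/(1+e^{-b})$. Letting $b\to\infty$ proves (a) and, together with Theorem 3, proves (b).

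For (c), take $f=b\,\mathbf e_j$ in the first experiment. Then $Z_t$ is agent $j$'s log-belief ratio for Bernoulli$(p)$ against its exponential tilt by $b$. For $m=2$, as the off-diagonal weight tends to $1$, we have $\rho\to2e^b/(e^b+1)$. Let $b\to\infty$. ∎

### B.3 Proofs of Results in Section 5

**Proof of Theorem 6(a).** Fix $\theta$ and write $H=\max_ih_i$ and $\kappa=\kappa_j(\theta)$. By (2.3) applied to a point-mass prior, and by Fubini's theorem, it suffices to show that $\mathbb Ee^{Y_\tau^j}\le C\kappa$. We may assume that $H>0$ and $\kappa<\infty$.

*Step 1: a curve of weights.* Fix a parity $r$ and take $v=\mathbf e_j$ in (B.1). Let $i_s$ index a largest coordinate of the probability vector $v_s$. For $x=(s,i)\in[T]\times[m]$, define $w_t(x)$ by

$$w_t(s,\cdot)=A^{2(n_t-n_s)}v_s\quad(s\le t),\qquad w_t(s,\cdot)=\mathbf e_{i_s}\quad(s>t).$$

Put $\eta_x=e^{\xi_s^i/2}-1$ and $h_x=h_i$. The $\eta_x$ are independent, with $\mathbb E\eta_x=-h_x$ and $\mathbb E\eta_x^2=2h_x$. Apply (B.2) with $\ell_s=\xi_s^{i_s}$, and use $(1+\eta)^w\le1+w\eta$ for $w\in[0,1]$. This gives

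$$\mathbb E\big[e^{Y_\tau^j};\,N_\tau\equiv r\big]\le\mathbb E\max_{t\le T}G_t^2,\qquad G_t=\prod_x\{1+w_t(x)\eta_x\}.\tag{B.3}$$

The quantity

$$D_t=\sum_xw_t(x)\{1-w_t(x)\}=\sum_s\{1-\lVert w_t(s,\cdot)\rVert^2\}$$

is nondecreasing in $t$. Let

$$g_x(w)=\mathbb E(1+w\eta_x)^2=1-2h_xw(1-w)\in[\tfrac12,1].$$

Each $w_t(s,\cdot)$ is either a coordinate vector or of the form $A^n\mathbf e_j$. By the definition of $\kappa$,

$$\prod_xg_x(w_t(x))\le\exp(-2HD_t/\kappa).\tag{B.4}$$

*Step 2: variation of the weights.* Partition $[T]$ into the intervals $I_k=\{t:k\le HD_t<k+1\}$, $k\ge0$. Fix a nonempty one, $I_k=[a,b]$, and let $V_x=V\big((w_t(x))_{a\le t\le b}\big)$. For each $s$ we claim that

$$\sum_iV_{(s,i)}^2\le C\big\{\lVert w_a(s,\cdot)\rVert^2-\lVert w_b(s,\cdot)\rVert^2\big\}.$$

For $s>b$ both sides vanish. For $s\le a$ this is Lemma 10(a). For $a<s\le b$ there is one additional jump, from $\mathbf e_{i_s}$ to $v_s$. Since $\lVert v_s\rVert^2\le\max_iv_s(i)$, that jump satisfies $\lVert\mathbf e_{i_s}-v_s\rVert^2\le1-\lVert v_s\rVert^2$. Lemma 10(a) and the triangle inequality for $V$ then give the claim. Summing over $s$,

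$$H\sum_xV_x^2\le CH(D_b-D_a)\le C.\tag{B.5}$$

*Step 3: change of measure.* Let $[w_x^0-\delta_x,w_x^0+\delta_x]$ be the smallest interval containing $\{w_t(x):t\in I_k\}$. Then $\delta_x\le V_x$. Put

$$c_t(x)=w_t(x)-w_x^0,\qquad\chi_x=\frac{\eta_x}{1+w_x^0\eta_x}.$$

We have $1+w_t(x)\eta_x=(1+w_x^0\eta_x)(1+c_t(x)\chi_x)$. The left side is positive at both endpoints of the interval, so $|\delta_x\chi_x|\le1$.

Let $Q$ have density $\prod_x(1+w_x^0\eta_x)^2/g_x(w_x^0)$ with respect to $\mathbb P_0$. Under $Q$ the $\chi_x$ are independent, and

$$\mathbb E_Q\chi_x^2=\frac{2h_x}{g_x(w_x^0)}\le4H,\qquad2\,\mathbb E_Q\chi_x=(\log g_x)'(w_x^0).$$

The function $\log g_x$ is convex on $[0,1]$, because

$$g_xg_x''-(g_x')^2=4h_x\big[1-h_x\{1-2w(1-w)\}\big]\ge0 .$$

Using $1+y\le e^y$ and the tangent-line inequality for $\log g_x$ at $w_x^0$, we obtain

$$\mathbb E\max_{t\in I_k}G_t^2\le\mathbb E_Qe^{2Z}\cdot\max_{t\in I_k}\prod_xg_x(w_t(x)),\qquad Z=\max_{t\in I_k}\sum_xc_t(x)(\chi_x-\mathbb E_Q\chi_x).\tag{B.6}$$

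*Step 4: $\mathbb E_Qe^{2Z}\le C$.* We first bound the mean, by an argument in the spirit of Pisier and Xu (1987). By symmetrization with independent signs $\varepsilon_x$,

$$\mathbb E_QZ\le2\,\mathbb E_Q\mathbb E_\varepsilon\max_{t\in I_k}\langle\varepsilon,y_t\rangle,\qquad y_t=(c_t(x)\chi_x)_x .$$

Put $L^2=\sum_x\chi_x^2V_x^2$. The triangle inequality in $\ell^{3/2}$ shows that $\sum_l\lVert y_{t_l}-y_{t_{l-1}}\rVert^3\le L^3$ for every increasing sequence of times in $I_k$. A greedy covering in time order therefore gives $N(u)\le1+(L/u)^3$, with $N(u)=1$ for $u\ge L$. By Dudley's inequality and (B.5),

$$\mathbb E_QZ\le C\,\mathbb E_QL\le C\Big(4H\sum_xV_x^2\Big)^{1/2}\le C .$$

Next, $Z$ is $1$-Lipschitz in each of the independent variables $\delta_x\chi_x\in[-1,1]$. Reveal these variables one at a time. The resulting martingale differences of $Z$ are bounded by $2$, and their conditional variances are at most $\operatorname{Var}_Q(\delta_x\chi_x)\le4HV_x^2$. Since $e^{2y}\le1+2y+13y^2$ for $|y|\le2$,

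$$\mathbb E_Qe^{2Z}\le\exp\Big(2\,\mathbb E_QZ+52H\sum_xV_x^2\Big)\le C .$$

*Step 5: summation.* By (B.4) and (B.6), $\mathbb E\max_{t\in I_k}G_t^2\le Ce^{-2k/\kappa}$. Summing over $k$, and over the two parities in (B.3),

$$\mathbb Ee^{Y_\tau^j}\le\frac{C}{1-e^{-2/\kappa}}\le C\kappa .\qquad∎$$

**Proof of Theorem 6(b).** The upper bound follows from (a). For $\kappa=1$, the lower bound follows by taking $\tau=1$.

Otherwise, fix $a_j\in(1,\kappa)$ and put $a_i=1$ for $i\ne j$. Let all observations be Bernoulli$(\epsilon^2)$, and let $q_{\theta_1}^i$ be Bernoulli$(\epsilon a_i)$. Then $h_i(\theta_1)\sim\epsilon a_i/2$, so the constraint holds for small $\epsilon$.

Stop in the first round in which some agent observes a $1$. Keeping only the event that agent $j$ observes a $1$ in that round,

$$\sup_\tau\mathbb Ee^{Y_\tau^j(\theta_1)}\ge\epsilon a_j\sum_{t\ge0}(1-\epsilon^2)^{mt}\prod_{n=1}^{t}\prod_i(1-\epsilon a_i)^{[A^n]_{ji}} .$$

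Let $\bar a=m^{-1}\sum_ia_i$. Since $[A^n]_{ji}\to1/m$, the summand at $t=\lfloor u/\epsilon\rfloor$ tends to $e^{-\bar au}$ as $\epsilon\to0$. By Fatou's lemma, the lower limit of the right side is at least $a_j/\bar a$. Let $a_j\uparrow\kappa$ and $\Pi(\{\theta_1\})\uparrow1$. ∎

**Proof of Theorem 7.** Fix $\theta$ and stopping times $\tau_1,\dots,\tau_m\le T$. Put $\Gamma=2(1+\log m)$, $Y_0=K_0=0$ and $A_0=I$, and define

$$K_t=A_{t-1}K_{t-1}+\sum_{l:\tau_l=t}\mathbf e_l .$$

By Lemma 10(b), applied to $\mathbf e_i$ and to $A\mathbf e_i$,

$$K_t^i=\sum_{l:\tau_l\le t}[A^{N_t-N_{\tau_l}}]_{il}\le\sum_l\sup_n[A^n]_{il}\le\Gamma .$$

Consider the potentials

$$\Phi_t=\sum_i\exp\{Y_t^i-K_t^i/\Gamma\},\qquad\Phi_t^-=\sum_i\exp\{Y_t^i-(A_{t-1}K_{t-1})_i/\Gamma\}.$$

Since $\mathbb Ee^{\xi_t^i}=1$ and $A_{t-1}$ is doubly stochastic, convexity gives

$$\mathbb E[\Phi_t^-\mid\mathcal F_{t-1}]=\sum_i\exp\big\{[A_{t-1}(Y_{t-1}-K_{t-1}/\Gamma)]_i\big\}\le\Phi_{t-1}.$$

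On the other hand,

$$\Phi_t^--\Phi_t=(e^{1/\Gamma}-1)\sum_{i:\tau_i=t}e^{Y_t^i-K_t^i/\Gamma}\ge\frac1{e\Gamma}\sum_{i:\tau_i=t}e^{Y_t^i}.$$

Take expectations and sum over $t$. Since $\Phi_0=m$, we get $\sum_i\mathbb E\exp(Y^i_{\tau_i})\le e\Gamma m$. Integrate over $\theta$ and take the supremum over each $\tau_i$. ∎

### B.4 Proofs of Results in Section 6

Theorem 8 was proved above.

**Proof of Proposition 9.** (a) Let $r>1$. Take Bernoulli$(1/(1+r))$ as the truth and Bernoulli$(r/(1+r))$ as $\theta_1$, so that each likelihood ratio is $r$ or $1/r$. Choose $\Pi(\{\theta_1\})>1/r$.

For $\epsilon=0$, the agents pass $m$ independent likelihood-ratio martingales around the cycle. Each martingale tends to zero and overshoots any level by a factor of at most $r$. By optional stopping, it reaches $r^m/\alpha$ with probability at least $\alpha r^{-m-1}$. If it does, it arrives at agent $j$ within $m-1$ rounds with value at least $r/\alpha$. Hence

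$$\mathbb P_0(\exists t:M_t^j>1/\alpha)\ge1-(1-\alpha r^{-m-1})^m .$$

The left side is lower semicontinuous in $\epsilon$. Letting $r\downarrow1$ proves the first assertion. The second follows from (2.2) and (2.3) as $\alpha\to0$.

(b) Put $n=m-1$. Take Bernoulli$(n^{-2})$ as the truth and Bernoulli$(n^{-1})$ as $\theta_1$. Each likelihood ratio is $n$ or $n/(n+1)$, so $Y_t^i\ge-t/n$ for all $i$ and $t$.

Suppose the leaf selected by $A_t$, for some $t\le n$, has not been selected before and has a $1$ among its $t$ observations. Then

$$Y_{t+1}^j\ge\tfrac12\log n-\frac{t+1}n\ge\tfrac12\log n-\tfrac32,$$

so $M_{t+1}^j\ge\sqrt n/9$.

Let $K\le n^2$ be the sum of the times $t\le n$ at which a new leaf is selected. Each $t\le n$ has this property with probability $(1-1/n)^{t-1}\ge1/e$. Hence $\mathbb EK\ge n^2/(2e)$. Given the schedule, the event above occurs as soon as one of $K$ independent observations equals $1$. Its probability is therefore at least

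$$\mathbb E\big[1-e^{-K/n^2}\big]\ge(1-e^{-1})\frac{\mathbb EK}{n^2}\ge\frac{1-e^{-1}}{2e}>\frac19 .\qquad∎$$

## Appendix C. Supporting Results

Part (a) below is a variation inequality of a known type (see Jones and Reinhold, 2001). Part (b) is, up to the constant, a special case of Proposition 1.5 of Norris et al. (2017). Both follow from Lemma 1.

**Lemma 10.** *Let $A$ be symmetric and stochastic, let $f$ be a probability vector, and let $d\ge0$. Then*

- *(a) $\ \sum_iV\big(((A^{2n}f)_i)_{0\le n\le d}\big)^2\le C\big(\lVert f\rVert^2-\lVert A^{2d}f\rVert^2\big)$;*
- *(b) $\ \sum_i\sup_{n\ge0}(A^{2n}f)_i\le1+\log m$.*

**Proof.** Let $U$ be uniform on $[m]$. Apply Lemma 1 to $\xi=\mathbf e_U$, with $\mathcal G$ the group of all permutation matrices. Then $S_n=\langle f,R_n\rangle$ is a reverse martingale with values in $[0,1]$ and mean $1/m$. It satisfies $S_0=f_U$ and $\mathbb E[S_n\mid U]=(A^{2n}f)_U$.

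By the inequalities of Jensen and Lépingle, the left side of (a) is at most

$$m\,\mathbb EV(S)^2\le Cm\big(\mathbb ES_0^2-\mathbb ES_d^2\big)\le C\big(\lVert f\rVert^2-\lVert A^{2d}f\rVert^2\big).$$

By Jensen's inequality and Doob's weak maximal inequality, the left side of (b) is at most

$$m\,\mathbb E\sup_nS_n\le m\int_0^1\min\Big(1,\frac1{mu}\Big)\,du=1+\log m .\qquad∎$$
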